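# Maximum Entropy Relaxation Paths That Are Piecewise Linear for All Data: A Characterization and Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of minimizing the relative entropy to a prior when the expectations of $m$ features must lie within symmetric tolerances of their observed values. A single relaxation parameter scales all the tolerances. Dubiner and Singer showed that for single-letter features the solution path is piecewise linear, with at most quadratically many segments. We determine how far this phenomenon extends. The path is piecewise linear for all priors and observed distributions exactly when the tolerance region is the base polytope of a symmetric submodular function, once letters with identical features are merged. Our main result is that this property alone makes the path short: it has at most $m^{O(\log m/\log\log m)}$ segments. The bound is tight up to the constant in the exponent, even for binary features and a uniform prior.

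## 1 Introduction

Maximum entropy (max-ent) modeling selects, among the distributions that reproduce observed feature averages, the one closest to a prior (Berger et al., 1996). Since the averages are noisy, the equalities are usually relaxed to intervals, which is dual to $\ell_1$ regularization of a log-linear model (Dudík et al., 2007). The right amount of relaxation is not known in advance, so one would like the solutions for all relaxation values.

Dubiner and Singer (2011) obtained this path when the features are the indicators of the $n$ letters of an alphabet (see also Dubiner et al., 2013). It is piecewise linear and has at most $n^2$ segments. They stressed the contrast with the Lasso, whose path on $m$ variables can have $(3^m+1)/2$ segments (Mairal and Yu, 2012), and they proposed moving on to the structured models used in language processing. Their work raises two questions. Which features give a piecewise linear max-ent path? And when the path is piecewise linear, must it be short?

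Earlier work answers parts of these questions. Rosset and Zhu (2007) give conditions for piecewise linear coefficient paths, but these require a piecewise quadratic loss. Fujishige (1980) reduced separable minimization over a submodular base polytope to parametric submodular minimization, and Bach (2011) applied this reduction to regularization paths. Kirisits et al. (2019) showed that base polytopes are the only compact convex sets on which a certain large class of convex objectives always shares a minimizer.

As for length, polynomial bounds are known for special structures, such as chains (Bento et al., 2018) and one-parameter problems of bounded treewidth (Fernández-Baca and Slutzki, 1994). General parametric cut problems can have exponentially many solutions in the number of vertices (Carstensen, 1983; Allman et al., 2022). We know of no earlier bound that is subexponential in the number of constraints and holds for every symmetric base polytope.

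In this paper we answer both questions. Sec. 2 gives the setting and the two main theorems. In Sec. 3 we show that piecewise linearity forces submodularity. In Sec. 4 we recall how the path is then encoded by a convex function of two variables. Sec. 5 describes a capping algorithm that evaluates this function, and Sec. 6 uses it to bound the number of segments. Sec. 7 gives the matching lower bound, and Sec. 8 concludes.

## 2 Notation and Problem Setting

Let $V$ be an alphabet of $n\ge2$ letters and $\Delta$ its probability simplex. For $S\subseteq V$ we write $\bar S$ for the complement, $1_S$ for the indicator, and $y(S)=\sum_{v\in S}y_v$. Sets $A,B$ *cross* if $A\cap B$, $A\setminus B$, $B\setminus A$ and $\bar A\cap\bar B$ are all nonempty. The capping function is $\operatorname{cap}_w(x)=\max\{-w,\min\{w,x\}\}$. Logarithms in counting bounds are to base 2.

A *feature system* consists of functions $f_1,\dots,f_m:V\to\mathbb R$ and widths $w_1,\dots,w_m>0$. Given a strictly positive prior $u\in\Delta$ and an observed distribution $q\in\Delta$, the *relaxation path* is

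$$p(\nu)=\arg\min_{p\in\Delta}\Big\{\sum_v p_v\log\frac{p_v}{u_v}\ :\ |\langle f_j,p-q\rangle|\le \frac{w_j}{\nu}\ \text{ for all } j\Big\},\qquad \nu>0. \tag{1}$$

On letters with identical feature vectors the solution is proportional to $u$. We merge such letters, and so assume throughout that the features separate the letters. The *tolerance region* is

$$K=\{y\in\mathbb R^V:\ y(V)=0,\ |\langle f_j,y\rangle|\le w_j\text{ for all }j\}.$$

The solution of (1) is unique and continuous in $\nu$. It is strictly positive, because $q+\delta(u-q)$ is feasible for small $\delta>0$. Hence a positive $p$ is the solution if and only if

$$y=\nu(p-q)\ \text{ lies in } K\text{ and maximizes }\langle\log(u/p),\cdot\rangle\text{ over }K. \tag{2}$$

We call the system *linear* if for all positive $u,q$ the path lies in a finite union of straight lines. The *number of segments* of a path is the least number of intervals covering $(0,\infty)$ on each of which $p$ is affine in $1/\nu$.

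A set function $\rho$ with $\rho(\emptyset)=0$ is *symmetric submodular* if $\rho(\bar S)=\rho(S)$ and $\rho(S)+\rho(T)\ge\rho(S\cup T)+\rho(S\cap T)$. Applying this to $S$ and $\bar T$ gives

$$\rho(S)+\rho(T)\ge\rho(S\setminus T)+\rho(T\setminus S). \tag{3}$$

We call $\rho$ *positive* if $\rho(S)>0$ for $S\ne\emptyset,V$. Its *base polytope* is $\{y: y(V)=0,\ y(S)\le\rho(S)\text{ for all }S\}$. A nonempty set is *connected* if it has no partition into nonempty sets $S,T$ with $\rho(S\cup T)=\rho(S)+\rho(T)$. A *bond* is a set $X$ such that $X$ and $\bar X$ are both connected.

We use three standard facts (Fujishige, 2005, Sec. 3 and Theorem 17.1).

- **(S1)** The maximum of $y(S)$ over the base polytope is $\rho(S)$. A maximizer of $\langle\theta,y\rangle$ satisfies $y(S)=\rho(S)$ for every upper level set $S$ of $\theta$.
- **(S2)** A polytope in $\{y(V)=0\}$ whose edges are all parallel to vectors $1_{\{v\}}-1_{\{v'\}}$ is the base polytope of a submodular function.
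- **(S3)** If $\rho$ is symmetric and positive and $X$ is a bond, then $y(X)\le\rho(X)$ defines a facet.

A *ridge* is a face of codimension two. We can now state our results.

**Theorem 2.1** *The following are equivalent.*

*(a) The system is linear.*

*(b) Every feature that defines a facet of $K$ takes exactly two values, and the level sets of two facets that meet in a ridge do not cross.*

*(c) $K$ is the base polytope of a positive symmetric submodular function $\rho$.*

*(d) For all $u>0$ and all $q$, the path has finitely many segments.*

**Theorem 2.2** *Let $m\ge4$. Every path of a linear system with at most $n$ letters and at most $m$ features has at most*
$$m^{O(1+\log n/\log\log m)}$$
*segments. If $m$ is sufficiently large and $\log m\le n\le m$, then some such system, with binary features and a uniform prior, has a path with $m^{\Omega(\log n/\log\log m)}$ segments. The implied constants are absolute.*

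By (c) the region $K$ of a linear system is bounded, so $n\le m+1$. The worst case over all alphabets is therefore $m^{\Theta(\log m/\log\log m)}$.

## 3 Piecewise Linear Paths

We prove (a)⇒(b)⇒(c) here. The implication (c)⇒(d) is Lemma 4.1, and (d)⇒(a) is immediate. For a nonempty proper face $F$ of $K$, let $N_F$ be the span of the constant function and the features whose constraints are tight on $F$. This is the span of the normal cone of $F$.

**Proof of (a)⇒(b).** Take $y$ in the relative interior of $F$, take $\theta$ in the relative interior of its normal cone, and let $p^0\in\Delta$ be positive. Set $u\propto p^0e^{\theta}$ and $q=p^0-y/\nu_0$, with $\nu_0$ so large that $q>0$. By (2), $p(\nu_0)=p^0$.

For $\nu$ near $\nu_0$, the constraints that are slack at $y$ remain slack. So the smallest face $F'$ containing $\nu(p(\nu)-q)$ contains $F$. If $F'\ne F$, then $\log(u/p(\nu))$ lies in a proper face of the normal cone of $F$, which continuity rules out. Hence $F'=F$, and

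$$\log\frac{p(\nu)}{p^0}\in N_F,\qquad \langle f,p(\nu)-p^0\rangle=\Big(\frac1\nu-\frac1{\nu_0}\Big)\langle f,y\rangle\quad\text{for }f\in N_F .$$

For a tight feature $f$ we have $\langle f,y\rangle\neq0$, so these points $p(\nu)$ are distinct. By (a), a sequence of them converging to $p^0$ lies on one line. Write them as $p^0(1+t_ig)$ with $0\ne t_i\to0$. Expanding $\log(1+t_ig)\in N_F$ to second order gives

$$g,\,g^2\in N_F,\qquad \mathbb E_{p^0}[g]=0,\qquad \mathbb E_{p^0}[fg]\neq0\ \text{ for every tight feature }f. \tag{4}$$

If $F$ is a facet defined by $f$, then $g$ is not constant, so $N_F=\operatorname{span}(1,f)=\operatorname{span}(1,g)$. Now $g^2\in N_F$ says that $g$ satisfies a quadratic equation. Thus $g$, and hence $f$, takes two values.

If $F$ is a ridge, then $N_F=\operatorname{span}(1,1_A,1_B)$, where $A,B$ are level sets of its two facets. Suppose they cross. Choose $p^0$ to give mass $1/4$ to each of the four cells, so that $A$ and $B$ are independent. Write $g=a+b1_A+c1_B$. Since $1_{A\cap B}\notin N_F$, the condition $g^2\in N_F$ forces $bc=0$, say $c=0$. Then $g$ has mean zero and is independent of the feature with level set $B$. This contradicts (4). ∎

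**Proof of (b)⇒(c).** Let $F$ be a nonempty proper face, contained in a facet with level set $A$. Unless $F$ is that facet, it is an intersection of ridges of that facet. So $N_F$ is spanned by $1$, $1_A$, and indicators $1_B$ of sets that do not cross $A$. For each such $B$ we have $1_A1_B\in\operatorname{span}(1,1_A,1_B)$. Thus $N_F$ is closed under multiplication by $1_A$.

This holds for every facet containing $F$, so $N_F$ is an algebra containing the constants. It therefore consists of the functions that are constant on the parts of some partition of $V$.

For a minimal face, $N_F$ contains all the features. They separate the letters, so $N_F=\mathbb R^V$ and $K$ contains no line. Since $K=-K$, it is bounded. For an edge, the partition has $n-1$ parts, so the edge is parallel to some $1_{\{v\}}-1_{\{v'\}}$. (For $n=2$ this is trivial.) By (S2), $K$ is the base polytope of $\rho(S)=\max_{y\in K}y(S)$. This function is symmetric because $K=-K$, and positive because $0$ is interior to $K$ within $\{y(V)=0\}$. ∎

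**Corollary 3.1** *Nonconstant features form a linear system for every choice of widths if and only if each takes two values and no two have crossing level sets.*

**Proof** Sufficiency follows from (b). For necessity, make all the other widths very large. Then any given feature defines a facet, and any two crossing binary features define facets that meet in a ridge. ∎

The corollary covers hierarchical features, such as the nested contexts of a language model. With suitable widths there are many other linear systems. Two examples with equal widths are all arcs of a cyclically ordered alphabet, and all nonempty proper subsets, which gives the total variation ball. The bonds of any connected weighted graph, with their cut values as widths, are a third.

## 4 The Function $\Phi(\nu,\mu)$

From now on we assume (c). Define

$$\Phi(\nu,\mu)=\max_{S\subseteq V}\ \big\{\nu q(S)-\mu u(S)-\rho(S)\big\}. \tag{5}$$

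This function is convex and piecewise linear. Its *regions* are the maximal two-dimensional polyhedra on which it is affine. Replacing $S$ by $\bar S$ shows that exchanging $(\nu,q)$ with $(\mu,u)$ changes $\Phi$ only by a linear term. So the symmetry between prior and data observed by Dubiner and Singer persists.

The first assertion of the next lemma is essentially due to Fujishige (1980).

**Lemma 4.1** *For $\nu>0$, the set $\{v:\nu p_v(\nu)>\mu u_v\}$ attains the maximum in (5). If $\Phi$ has $R$ regions, then the path has at most $2R+1$ segments.*

**Proof** Let $p=p(\nu)$ and $y=\nu(p-q)$. Every $S$ satisfies $y(S)\ge-\rho(S)$. By (2) and (S1), equality holds for the sets $\{v:p_v/u_v>c\}$. Therefore

$$\nu q(S)-\mu u(S)-\rho(S)\le\sum_{v\in S}(\nu p_v-\mu u_v)\le\sum_{v\in V}\max\{0,\nu p_v-\mu u_v\},$$

with equality for the stated set. It is the only maximizer unless $\mu$ is one of the numbers $\nu p_v/u_v$. A maximizer at an interior point of a region is a maximizer on the whole region. So each region that extends into $\nu>0$ has a single maximizer on its interior.

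Project the regions onto the $\nu$-axis and delete the at most $2R$ endpoints. Over each remaining interval, all vertical lines meet the interiors of the same regions. Hence the chain $\emptyset=S_0\subset\dots\subset S_l=V$ of upper level sets of $p/u$ is constant on the interval. For $v\in D=S_i\setminus S_{i-1}$ we get

$$p_v=\frac{u_v}{u(D)}\Big(q(D)-\frac{\rho(S_i)-\rho(S_{i-1})}{\nu}\Big),$$

which is affine in $1/\nu$. ∎

This completes the proof of Theorem 2.1. It remains to count the regions of $\Phi$.

## 5 Algorithm for a Single Point

### 5.1 Bonds

Fix a letter $r$, and let $\mathcal B$ be the family of bonds that do not contain $r$.

**Lemma 5.1** *(i) The maximal connected subsets $S_i$ of a set $S$, called its components, partition it, and $\rho(T)=\sum_i\rho(T\cap S_i)$ for all $T\subseteq S$. The union of two intersecting connected sets is connected.*

*(ii) If $Z$ is connected, then every component of $\bar Z$ is a bond.*

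*(iii) $|\mathcal B|\le m$.*

**Proof** (i) For disjoint $S,T$, submodularity makes $\rho(S)+\rho(T)-\rho(S\cup T)$ nonnegative and nondecreasing in each argument. If it vanishes, it therefore vanishes for all subsets of $S$ and $T$. Splitting $S$ repeatedly yields connected pieces that satisfy the stated identity. By that identity, every connected subset of $S$ lies in one piece. Both claims follow.

(ii) Let $T$ be a component of $\bar Z$, and suppose $\bar T$ is not connected. Then $\bar T$ has a component $Y$ disjoint from $Z$, and $\rho(\bar T)=\rho(Y)+\rho(\bar T\setminus Y)$. By symmetry this reads $\rho(T)=\rho(Y)+\rho(T\cup Y)$. But $\rho(T\cup Y)=\rho(T)+\rho(Y)$, by (i) applied to $\bar Z$. So $\rho(Y)=0$, contradicting positivity.

(iii) By (S3), the members of $\mathcal B$ define pairwise nonparallel facets. These come from different features. ∎

In the rest of Secs. 5 and 6, "bond" means a member of $\mathcal B$. A *domain* is a set $C$ such that $r\notin C$ and $\bar C$ is connected. Every bond is a domain, and so is $V\setminus\{r\}$.

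**Lemma 5.2** *Let $C$ be a domain and $T\subseteq C$. There is a family $\mathcal L$ of distinct bonds in $C$, any two nested or disjoint, such that*

$$1_T=\sum_{X\in\mathcal L}\sigma_X1_X,\qquad \rho(T)=\sum_{X\in\mathcal L}\rho(X).$$

*Here $\sigma_X=+1$ for the maximal members, and the signs alternate from parent to child. If $C$ is partitioned into connected blocks and $T$ is a union of blocks, then so is every member of $\mathcal L$.*

**Proof** We use induction on the value $\rho(T)$. The case $T=\emptyset$ is trivial. Let $Z$ be the component of $\bar T$ containing $r$. It contains $\bar C$. The components $A_i$ of $\bar Z$ are thus bonds in $C$, and they cover $T$. By Lemma 5.1(i),

$$\rho(T)=\rho(\bar T)=\rho(Z)+\rho(\bar Z\setminus T)=\sum_i\big(\rho(A_i)+\rho(A_i\setminus T)\big).$$

Also $1_T=\sum_i(1_{A_i}-1_{A_i\setminus T})$. Apply the induction hypothesis to each $A_i\setminus T$ in the domain $A_i$.

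Taking components never splits a connected block, which gives the last claim. Finally, no child equals its parent. Otherwise we could cancel the pair in the first identity, and (S1) would make $\rho(T)$ smaller than the sum in the second. ∎

### 5.2 Capping

We extend the capping of single letters used by Dubiner and Singer to bonds. On trees the procedure becomes the familiar clipping of messages (Kolmogorov et al., 2016).

Fix a point $(\nu,\mu)$ and a domain $C$. A *configuration* is a partition of $C$ into connected *blocks*, each carrying a real *load*. In the initial configuration the blocks are single letters, with loads $h_v=\nu q_v-\mu u_v$. A set is *aligned* if it is a union of blocks, and its load $h(\cdot)$ is the sum of their loads. For a sign $\sigma$ and aligned sets $T,A$, define the *excess* and the *gain*

$$e_\sigma(T)=\sigma h(T)-\rho(T),\qquad g_\sigma(A)=\max\{e_\sigma(T):T\subseteq A\text{ aligned}\}.$$

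Lemma 5.2 gives

$$e_\sigma(T)=\sum_{X\in\mathcal L}e_{\sigma\sigma_X}(X). \tag{6}$$

An aligned bond $X$ is *violated* if $e_\sigma(X)>0$ for some $\sigma$. This sign is unique, since $e_+(X)+e_-(X)=-2\rho(X)<0$. The bond is *$\sigma$-cappable* if $e_\sigma(X)=g_\sigma(X)$. To *cap* it, we replace its blocks by the single block $X$ with load $\sigma\rho(X)$.

**Lemma 5.3** *Let $X$ be $\sigma$-cappable and let $A\supseteq X$ be aligned. Capping $X$ lowers both $g_\sigma(A)$ and $\sigma h(A)$ by $e_\sigma(X)$, and leaves $g_{-\sigma}(A)$ unchanged. If $T$ attains $g_\sigma(A)$ after the capping, then $T\cup X$ attains it before. If $T$ attains $g_{-\sigma}(A)$ after, then $T\setminus X$ attains it before.*

**Proof** For aligned $T\subseteq A$, submodularity and (3) give

$$e_\sigma(T\cup X)\ge e_\sigma(T)+e_\sigma(X)-e_\sigma(T\cap X)\ge e_\sigma(T),$$
$$e_{-\sigma}(T\setminus X)\ge e_{-\sigma}(T)+e_\sigma(X)-e_\sigma(X\setminus T)\ge e_{-\sigma}(T).$$

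These inequalities also hold after the capping, since $X$ remains $\sigma$-cappable. So both before and after, $g_\sigma(A)$ may be computed over sets containing $X$, and $g_{-\sigma}(A)$ over sets avoiding $X$. On the first family, capping subtracts the constant $e_\sigma(X)$. On the second it changes nothing. ∎

Suppose we cap until no aligned bond in $C$ is violated. By (6), the empty set then attains both gains of $C$. Undoing the cappings with Lemma 5.3 produces sets that attain the initial gains $g_+(C)$ and $g_-(C)$. *These two sets depend only on the sequence of capped bonds and their signs.*

Lemma 5.3 also shows that the quantity

$$M(A)=h(A)-g_+(A)+g_-(A)$$

is unchanged by cappings as long as $A$ stays aligned. We define the *status* of a bond $A$ to be $\sigma$ if $M(A)=\sigma\rho(A)$ in the initial configuration, and $0$ if this holds for neither sign. The status depends only on $A$ and the point $(\nu,\mu)$.

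**Lemma 5.4** *Suppose that after some cappings the bond $A$ is aligned and no aligned bond properly contained in it is violated. If $e_\sigma(A)\ge0$, then $A$ is $\sigma$-cappable. Moreover, $A$ has status $\sigma\ne0$ if and only if $e_\sigma(A)\ge0$.*

**Proof** Apply (6) in the domain $A$. Only the term of $A$ itself can be positive, so $g_\sigma(A)=\max\{0,e_\sigma(A)\}$. This proves the first claim. It also gives $M(A)=\operatorname{cap}_{\rho(A)}(h(A))$, which proves the second. ∎

## 6 Number of Line Segments

We count solutions scale by scale, in the spirit of Gusfield's (1980) bound for parametric shortest paths. The key step is that one polynomial factor pays for an increase in scale by a factor of $\sqrt{\log m}$. We repeatedly use the fact that $L$ affine functions on the plane have $O(L^2)$ sign patterns, with zero counted as a sign.

**Lemma 6.1** *Let $s>0$, let $k\ge2$ be an integer, and let $C$ be a domain with $|C|\le ks$. Let $\Omega$ be a set of points $(\nu,\mu)$ on which every bond of size at most $s$ has constant status. Then there is a list of*
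$$Q=O\big(m^42^{k^2}\big)$$
*subsets of $C$ such that, at each point of $\Omega$, both initial gains $g_\pm(C)$ are attained on the list.*

**Proof** For each point of $\Omega$ we construct a sequence of cappings that leaves no violated bond in $C$. We show that only $O(m^42^{k^2})$ sequences arise. By Sec. 5.2 this suffices.

Fix an order on the bonds in which sizes are nondecreasing. Call a bond *small* if its size is at most $s$.

*Phase 1.* Go through the small bonds in $C$ in order. Whenever a bond is aligned and has status $\sigma\neq0$, cap it with sign $\sigma$.

Inductively, no aligned bond that has already been processed is violated. Indeed, Lemma 5.4 applies when an aligned bond is reached. It shows that the capping is legal if the status is nonzero, and that the bond is not violated if the status is zero. A later capping either avoids the bond or destroys its alignment.

This phase is the same at all points of $\Omega$. Let $h^0$ denote the resulting loads, which are fixed affine functions of $(\nu,\mu)$.

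For the bonds $X\subseteq C$ that are now aligned, put $a_\sigma(X)=\sigma h^0(X)-\rho(X)$. These are at most $2m$ affine functions. The *pattern* of a point records their signs, and the signs of all their pairwise sums and differences. There are $O(m^4)$ patterns.

*Phase 2.* From now on we cap only violated bonds, and we call the blocks so created *new*. By induction every new block has size greater than $s$. Indeed, a small aligned bond then contains no new block, so it keeps its load $h^0$ and is not violated. In particular, there are fewer than $k$ new blocks at any time.

Write $\sigma_B$ for the sign of a new block $B$. If $J$ is the set of new blocks in an aligned bond $X$, then

$$e_\sigma(X)=a_\sigma(X)+\sigma c_J,\qquad c_J=-\sum_{B\in J}\sigma_B\,a_{\sigma_B}(B). \tag{7}$$

Given the current blocks and their signs, the pattern therefore determines:

- the sign of $e_\sigma(X)$, whenever $|J|\le1$;
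- the signs of $e_\sigma(X)-e_\sigma(Y)$ and $e_+(X)+e_-(Y)$, whenever $X$ and $Y$ contain the same new blocks.

We use two kinds of moves.

*Free moves.* If some violated bond contains at most one new block, cap the first such bond. Its proper aligned sub-bonds come earlier and also contain at most one new block, so they are not violated. By Lemma 5.4 the capping is legal. The move is determined by the pattern.

*Advised moves.* Suppose there is a violated bond but no free move. Among the violated bonds with the fewest new blocks, let $A$ be minimal under inclusion. Let $J$ be its set of new blocks, so that $|J|\ge2$, and let $\sigma$ be its sign. The *advice* is the pair $(J,\sigma)$. We show that the advice and the pattern determine a violated, cappable bond containing all the blocks of $J$. By symmetry we take $\sigma=+$.

Let $\mathcal C$ be the family of aligned bonds in $C$ whose set of new blocks is exactly $J$. By the choice of $A$, no aligned bond with fewer new blocks is violated. Call $X\in\mathcal C$ *clean* if

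$$e_-(P)+e_+(Y)\le0\qquad\text{for all }Y,P\in\mathcal C\text{ with }Y\subseteq P\subseteq X. \tag{8}$$

A member of $\mathcal C$ contained in a clean member is itself clean. Let $X^*$ be the first clean member that maximizes $e_+$ among the clean members. The pattern determines which members are clean and how their excesses compare, so it determines $X^*$. We prove three claims.

**Claim 1.** *$A$ is clean. In particular, $X^*$ exists and $e_+(X^*)>0$.*

Let $Y\subseteq P\subseteq A$ be in $\mathcal C$. If $Y=A$, the left side of (8) is $-2\rho(A)$. Otherwise $e_+(Y)\le0$ by the minimality of $A$. Also $e_-(P)\le0$, by minimality if $P\ne A$, and by $e_+(A)>0$ if $P=A$.

**Claim 2.** *If $P\in\mathcal C$ and $P\subseteq X^*$, then $e_-(P)\le0$.*

Suppose $e_-(P)>0$. We just saw that this is impossible for $P\subseteq A$. By (8) it is also impossible for $A\subseteq P$. So $P$ meets $\bar A$, and $A$ meets $\bar P$.

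Then $\bar A\cup P$ is connected. By Lemma 5.1(ii), the components of $A\setminus P$ are bonds. They are aligned and contain no new block, so they are not violated. Hence $e_+(A\setminus P)\le0$. In the same way, $e_-(P\setminus A)\le0$. Now (3) gives the contradiction

$$0<e_+(A)+e_-(P)\le e_+(A\setminus P)+e_-(P\setminus A)\le0 .$$

**Claim 3.** *$X^*$ is $+$-cappable.*

Let $T\subseteq X^*$ be aligned, and expand $e_+(T)$ by (6) in the domain $X^*$. Members of $\mathcal L$ outside $\mathcal C$ have fewer new blocks, so their terms are nonpositive.

The members in $\mathcal C$ intersect pairwise, so they form a chain $Y_1\supset Y_2\supset\cdots$. Every ancestor of such a member is again in $\mathcal C$, so their signs are $+,-,+,\dots$ in this order. If the chain is empty, then $e_+(T)\le0<e_+(X^*)$. Otherwise

$$e_+(T)\le e_+(Y_1)+\big(e_-(Y_2)+e_+(Y_3)\big)+\big(e_-(Y_4)+e_+(Y_5)\big)+\cdots .$$

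The first term is at most $e_+(X^*)$, because $Y_1$ is clean. Each bracket is nonpositive by (8). An unpaired last term is nonpositive by Claim 2. Thus $e_+(T)\le e_+(X^*)$, which proves the claim.

The advised move caps $X^*$.

*Counting.* Phase 2 terminates, since each move either merges blocks or caps a single letter for the first time.

Consider the moves that absorb no existing new block. They create pairwise disjoint sets of size greater than $s$, so there are fewer than $k$ of them. Only these moves increase the number of new blocks, each by one. Every advised move decreases that number. Hence there are fewer than $k$ advised moves.

Each advice has at most $2^k$ possible values, so there are at most $2^{k^2}$ advice sequences. The pattern and the advice sequence determine all the cappings: make a free move whenever one exists, otherwise use the next advice, and stop when neither is available. ∎

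**Theorem 6.2** *For $m\geq4$, the function $\Phi$ has at most $m^{O(1+\log n/\log\log m)}$ regions.*

**Proof** Let $k=\lceil\sqrt{\log m}\,\rceil$, so that $Q=m^{O(1)}$. Partition the plane into classes according to the statuses of all bonds of size at most $s$. Let $N(s)$ be the number of classes. Clearly $N(1/2)=1$.

Fix a class $\Omega$ and a bond $A$ with $|A|\le ks$. On $\Omega$, each initial gain $g_\pm(A)$ is the maximum of the $Q$ affine functions given by the list of Lemma 6.1. So on $\Omega$ the status of $A$ is determined by the signs of $O(Q^2)$ affine functions. These are the differences of listed excesses, which identify the maximizers, and the functions $h(A)-e_+(S)+e_-(S')\pm\rho(A)$ for listed $S,S'$.

Over all $A$ we have $O(mQ^2)$ affine functions. Therefore

$$N(ks)\le O(m^2Q^4)\,N(s)=m^{O(1)}N(s).$$

After $O(1+\log n/\log k)$ steps we reach a scale $s\ge n$, with $N(s)\le m^{O(1+\log n/\log\log m)}$.

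Finally, let $C=V\setminus\{r\}$. Splitting (5) according to whether $r\in S$ gives

$$\Phi=\max\{g_+(C),\ \nu-\mu+g_-(C)\}.$$

Applying Lemma 6.1 to $C$ in each class shows that $\Phi$ is a maximum of at most $2QN(s)$ affine functions. ∎

Together with Lemma 4.1, this proves the upper bound in Theorem 2.2.

## 7 Uniform Prior

For single-letter features with equal widths, a uniform prior reduces the number of segments to at most $n+1$ (Dubiner and Singer, 2011). For general linear systems, a uniform prior already attains the worst case. We construct a small oscillating graph, a variant of the exponential cut examples that go back to Carstensen (1983). We then compose it with itself, as sawtooth functions are composed by Telgarsky (2016).

Let $\rho$ be the cut function of a connected graph with positive edge weights. It is positive, symmetric and submodular, and its connected sets are those of the graph. Take the indicators of the sets $X\in\mathcal B$ as features, with widths $\rho(X)$. By Lemma 5.2, these constraints imply $|y(S)|\le\rho(S)$ for all $S$. So $K$ is the base polytope of $\rho$, and the system is linear.

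Give the vertices loads $h_v(t)$ that are affine in a parameter $t$, and choose a root $o$. The *response* of the graph is the continuous function

$$\gamma(t)=\max_{S\ni o}\{h(S)-\rho(S)\}-\max_{S\not\ni o}\{h(S)-\rho(S)\}.$$

It has *$N$ sign changes* on an interval if its values at some $N+1$ increasing points there are nonzero and alternate in sign. We use two observations.

1. Multiplying all weights and loads by $\lambda>0$ multiplies $\gamma$ by $\lambda$. Negating all loads negates $\gamma$.
2. Suppose the root is joined by a bridge of weight $w$ to a vertex $v$ of another graph. Maximizing over the attached graph adds $\max\{\gamma,-w\}-\max\{0,\gamma-w\}=\operatorname{cap}_w(\gamma)$ to the load of $v$, up to a term that does not depend on the remaining choices.

Thus, for any real $b\neq0$, attaching a scaled copy of the graph can add $b\operatorname{cap}_1(\gamma)$ to the load of a vertex.

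**Lemma 7.1** *For every $k\ge0$ there is a connected rooted graph $\Gamma_k$ on $2k+1$ vertices, with loads $a_v+b_vt$ and all $b_v\ne0$, whose response has $2^k$ sign changes on $(-1,1)$.*

**Proof** Let $\Gamma_0$ be one vertex with load $t$. Given $\Gamma_k$, change its loads to $a_v+2b_vt$. Add vertices $z^+$ and $z^-$ with loads $\Lambda t$ and $-\Lambda t$, joined by an edge of weight 1. Join each old vertex $v$ by an edge of weight $|b_v|$ to $z^+$ if $b_v<0$, and to $z^-$ if $b_v>0$. Keep the old root.

Fix $t>0$ and let $\Lambda$ be large. Then both maxima defining the response put $z^+$ in $S$ and $z^-$ outside. The new edges in effect add $-b_v$ to the load of $v$, so the new response equals the old response at $2t-1$. Similarly, for $t<0$ it equals the old response at $2t+1$.

Let $t_i\in(-1,1)$ witness the old sign changes. Choose $\Lambda$ large enough for the finitely many nonzero points $(t_i\pm1)/2$. These points witness at least twice as many sign changes. ∎

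**Lemma 7.2** *For all $k,l\ge1$ there is a linear system with $n'\le2(4k+2)^l$ letters and at most $4^kn'$ binary features whose path, for the uniform prior and some $q$, has at least $2^{kl}$ segments.*

**Proof** Let $H_0$ be one vertex with load $t$. Suppose the response $\gamma$ of $H_i$ has $N$ sign changes. Scale $H_i$ so that $|\gamma|\ge1$ at the points that witness them.

To form $H_{i+1}$, take $\Gamma_k$ with the constant loads $a_v$. Attach to each vertex $v$ a copy of $H_i$ that adds $b_v\operatorname{cap}_1(\gamma(t))$ to its load. The response of $H_{i+1}$ is then the response of $\Gamma_k$ evaluated at $\operatorname{cap}_1(\gamma(t))$. This argument sweeps continuously across $[-1,1]$ at least $N$ times, so the new response has $2^kN$ sign changes. By induction, $H_l$ has at most $(4k+2)^l$ vertices and $2^{kl}$ sign changes.

Next we make the loads proportional to $t$. Shift $t$ so that all witnessing points are at least 1. Replace each nonzero constant term $a$ of a load by a pendant vertex with load $at$, attached by a bridge of weight $|a|$. For $t\ge1$ this vertex contributes $\operatorname{cap}_{|a|}(at)=a$, so the response is unchanged. The graph now has $n'\le2(4k+2)^l$ vertices, and its load vector is $tx$ for a fixed $x$.

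The graph is a tree of pieces joined by bridges, where each piece is a single vertex or a copy of $\Gamma_k$. A bond cuts either one bridge or only edges inside one piece, and in the latter case it is determined by its restriction to that piece. Hence $|\mathcal B|\le4^kn'$.

Let $u$ be uniform, and set $c=1-\delta x(V)$ and $q=cu+\delta x$. For small $\delta>0$, $q$ is a distribution. At $\nu=t/\delta$ and $\mu=c\nu$ we have $\nu q-\mu u=tx$. By Lemma 4.1, $p_o(\nu)>cu_o$ when the response is positive, and $p_o(\nu)\le cu_o$ when it is negative. The truth of this inequality thus changes at least $2^{kl}$ times, and it can change only once on each segment. ∎

**Proof of the lower bound in Theorem 2.2.** Let $m$ be large and $\log m\le n\le m$. Put

$$k=\Big\lfloor\frac{\log m}{20}\Big\rfloor,\qquad n_*=\min\{n,\sqrt m\},\qquad l=\Big\lfloor\frac{\log(n_*/2)}{\log(4k+2)}\Big\rfloor .$$

Since $n_*\ge\log m\ge8k+4$, we have $l\ge1$. Since $\log n_*\ge\frac12\log n$, we have $l=\Omega(\log n/\log\log m)$. The system of Lemma 7.2 has at most $n_*\le n$ letters and at most $m^{1/10}\sqrt m\le m$ features. Its path has at least $2^{kl}=m^{\Omega(\log n/\log\log m)}$ segments. ∎

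## 8 Conclusions

We characterized the feature systems whose max-ent path is piecewise linear for all data, and we determined their worst-case number of segments up to a constant in the exponent. The exponential behavior of the Lasso cannot occur in any of them, but a polynomial bound in the number of features does not hold in general.

The proof of Theorem 6.2 uses only that the loads are affine in two parameters. It therefore also bounds the number of regions in two-parameter minimization of a positive symmetric submodular function plus a modular term, in terms of the number of facets of the base polytope.

Several questions remain open. We did not optimize the constant in the exponent. Our capping argument relies on the symmetry of $\rho$, so it does not cover unequal upper and lower tolerances. Finally, Theorem 2.2 says nothing about systems that are not linear, where it would be interesting to bound the number of changes in the set of active constraints.
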